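\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{assume}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\regret}{\mathrm{Regret}}

\title{The Minimax Regret of Learning from Delayed Outcomes via Proxies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A forecaster must predict outcomes that arrive $D$ rounds late, helped by a proxy that arrives sooner. For $N$ instances, $K$ proxy symbols, $M$ outcomes and $T$ rounds, Mann et al.\ bounded the expected log-loss regret by $O((D+1)KM\ln(T/K)+NK\ln(T/N))$. We determine the minimax regret of their problem. First, a simple forecaster lowers the cost of delay to $KD\ln M$, with no growth in $T$, and replaces $NK$ by $N\min\{K,M\}$. Lower bounds then give the minimax regret within a universal factor for all parameter values, also when the proxy is delayed. Second, for fixed alphabets we give a formula for the minimax regret, uniform in $D$ and $T$, whose additive error is logarithmic in the regret itself. The formula shows that the costs of delay and of estimation do not simply add: a long delay can lower the optimal coefficient of $\ln T$.
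\end{abstract}

\section{Introduction}

A recommender system may score an item many times before it learns how any of those recommendations turned out. \citet{Mann2019} showed that an early signal, or proxy, can reduce the cost of this wait. They gave no lower bound for forecasters that use the proxy, so the size of the best possible saving was left open.

{\bf Motivating Example:} A site offering online courses wants to predict whether a student will complete a course. Completion is known after a term, while activity in the first lesson is known at once. There are thousands of courses, perhaps a hundred activity patterns, and two outcomes. The site must wait one term to discover what a pattern says about completion. Must it keep paying for the delay afterwards? Must it learn a hundred pattern probabilities per course in order to predict one number? We show that neither is necessary.

{\bf The Problem:} We use the model of \citet{Mann2019}. An oblivious adversary chooses $T$ instances from a set of size $N$. Each instance generates one of $K$ proxy symbols, and the proxy generates one of $M$ outcomes, which is revealed $D$ rounds later. Their main theorem bounds the expected log-loss regret of a factored forecaster by
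\begin{equation}\label{eq:old}
O\Big((D+1)KM\ln\frac TK+NK\ln\frac TN\Big).
\end{equation}
We know of no later improvement of this bound. Our aim is to find the smallest regret that any forecaster can guarantee.

{\bf Proposed Solution:} We replace each past proxy of the current instance by its estimated outcome distribution, and we smooth the result in the outcome space. The expected regret is at most
\begin{equation}\label{eq:new}
KD\ln M+K(M-1)\ln\Big(1+\frac TK\Big)+N(\min\{K,M\}-1)\ln\Big(1+\frac TN\Big).
\end{equation}

{\bf Exact Constants:} To make the wait costly, the adversary should assign outcomes to proxies unpredictably. To make later estimation costly, it should assign different outcomes to different proxies. These goals conflict. A second forecaster exploits the conflict and attains the minimax regret up to a lower-order term.

\noindent{\bf Contribution:}
\begin{enumerate}
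\item We prove \eqref{eq:new} and determine the minimax regret within a factor of $34$ for all $N,K,M,D,T$ and every proxy delay up to $D$ (Theorem~\ref{thm:rate}).
\item For fixed alphabets and undelayed proxies, we determine the minimax regret up to an additive $O(\ln(D+2)+\ln\ln T)$ (Theorem~\ref{thm:sharp}). This gives the exact leading term for every joint scaling of $D$ and $T$.
\item We show that the original factored forecaster can be suboptimal by a factor of order $K$. We also give one forecaster that is optimal up to constants both with and without the factorization assumption (Section~\ref{sec:examples}).
\end{enumerate}

\section{Formal Problem Description \& Approach}\label{sec:formal}

Let $\X,\Z,\Y$ be the sets of instances, proxies and outcomes, of sizes $N\ge1$, $K\ge1$ and $M\ge2$. Put
\[
S=\min\{N,K\},\qquad L=\min\{K,M\}.
\]

\begin{assume}\label{asm}
The sequence $x_1,\dots,x_T\in\X$ is arbitrary and fixed in advance. The pairs $(z_t,y_t)$ are independent across rounds, and $\Pr[z_t=z,y_t=y]=h(z|x_t)g(y|z)$ for unknown conditional distributions $h$ and $g$.
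\end{assume}

In round $t$ the forecaster sees $x_t$, announces a distribution $\hat p_t$ on $\Y$, and loses $-\ln\hat p_t(y_t)$. It observes $z_t$ at the end of round $t+D'$ and $y_t$ at the end of round $t+D$, where $0\le D'\le D$. The bound \eqref{eq:old} concerns $D'=0$.

Write $h_x=h(\cdot|x)$ and $g_z=g(\cdot|z)$. The best prediction for $x$ is $p_x=\sum_z h(z|x)g_z$, and the expected regret is
\begin{equation}\label{eq:regret}
\E[\regret_T]=\E\sum_{t=1}^T\ln\frac{p_{x_t}(y_t)}{\hat p_t(y_t)}=\sum_{t=1}^T\E\,\KL(p_{x_t}\|\hat p_t).
\end{equation}
The minimax regret $R^*$ is the infimum over forecasters of the supremum of \eqref{eq:regret} over $g$, $h$ and instance sequences. Forecasters may randomize and may know $N,K,M,D,D',T$.

Our rates are built from the functions
\[
r_b(j)=\ln\frac{j+b}{j+1},\qquad \Phi_b(n)=\sum_{j=0}^{n-1}r_b(j)=\ln\binom{n+b-1}{n}.
\]
Extend $\Phi_b$ to real $n\ge0$ by linear interpolation. It is concave, and $\Phi_b(n)\le(b-1)\ln(1+n)$. Define
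\[
\Lambda(a,b,d)=\min\{T,ad\}\ln b+a\,\Phi_b(T/a).
\]
The baseline is the \emph{direct forecaster}, which ignores the proxies and keeps a Laplace (add-one) estimator of the outcome for each instance. Its expected regret is at most $\Lambda(N,M,D)$; see Appendix~\ref{app:direct}. In this bound the delay is paid once per instance.

{\bf Proposed Approach:} The factored forecaster of \citet{Mann2019} predicts $\sum_z\hat h_t(z|x_t)\hat g_t(\cdot|z)$, where $\hat h_t$ and $\hat g_t$ are Laplace estimators. It therefore adds $K$ fictitious observations to each instance, even if the proxies all predict similar outcomes. Algorithm~\ref{alg:env} keeps their $\hat g_t$ but adds only the envelope $\max_z\hat g_t(\cdot|z)$. The envelope dominates whatever the next proxy could contribute, and its total mass is at most $L$. The algorithm needs neither $T$ nor the delays in advance.

\begin{algorithm}[ht]
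\caption{Envelope Forecaster}\label{alg:env}
\begin{algorithmic}[1]
\FOR{$t=1,2,\dots,T$}
\STATE Observe $x_t$ and let $I_t=\{s<t-D':x_s=x_t\}$.
\STATE Let $c_t(z,y)=|\{s<t-D:z_s=z,\ y_s=y\}|$ and $m_t(z)=\sum_yc_t(z,y)$.
\STATE Let $\hat g_t(y|z)=\dfrac{c_t(z,y)+1}{m_t(z)+M}$.
\STATE Predict $\hat p_t(y)$ proportional to $\sum_{s\in I_t}\hat g_t(y|z_s)+\max_{z\in\Z}\hat g_t(y|z)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:rate}
Under Assumption~\ref{asm}, Algorithm~\ref{alg:env} satisfies
\[
\E[\regret_T]\le\Lambda(K,M,D)+\Lambda(N,L,D').
\]
Moreover, for all values of the parameters, $\Gamma/34\le R^*\le\Gamma$, where
\[
\Gamma=\underbrace{\min\{T,SD\}\ln M}_{(a)}+\underbrace{S\,\Phi_M(T/S)}_{(b)}+\underbrace{\min\{T,ND'\}\ln L}_{(c)}+\underbrace{N\,\Phi_L(T/N)}_{(d)}.
\]
The upper bound $\Gamma$ is met by Algorithm~\ref{alg:env} if $K\le N$, and by the direct forecaster otherwise.
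\end{theorem}

The proof is in Appendix~\ref{app:rate}. Terms (a) and (b) are the costs of waiting for outcomes and of estimating their distributions. Terms (c) and (d) are the corresponding costs for proxies. With $D'=0$ the first claim implies \eqref{eq:new}. Compared with \eqref{eq:old}, the multiplier of $KD$ falls from $M\ln(T/K)$ to $\ln M$, and the cost per instance is governed by the smaller of the two alphabets.

\section{A Forecaster with the Exact Constants}\label{sec:sharp}

In this section $D'=0$, $T\ge3$ and $P=D+1$. For a map $\sigma:[S]\to\Y$, where $[S]=\{1,\dots,S\}$, let $|\sigma|$ be its number of distinct values. Define
\begin{equation}\label{eq:psi}
\kappa(w)=N(w-1)+S(M-w),\qquad
\Psi=P\ln\sum_{\sigma:[S]\to\Y}T^{\kappa(|\sigma|)/(2P)},
\end{equation}
and let $Q(\sigma)=e^{-\Psi/P}\,T^{\kappa(|\sigma|)/(2P)}$, a probability distribution on maps. The function $\kappa$ is affine, and it is nondecreasing because $S\le N$.

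If $K>N$, the forecaster discards $z_t$ and uses $x_t$ as the proxy, which preserves Assumption~\ref{asm}. We may thus describe it with $\Z=[S]$. Call a round \emph{early} if it is one of the first $D$ occurrences of its instance, and \emph{late} otherwise.

\noindent{\bf Early rounds:} Predict $\sum_z\hat h_t(z|x_t)\tilde g_t(\cdot|z)$, where $\hat h_t(\cdot|x_t)$ is the Laplace estimator from the past proxies of $x_t$. To define $\tilde g_t$, consider the early rounds $s<t$ with $s\equiv t\pmod P$. Their outcomes have all arrived. Let $F_t$ be the set of their proxies, and for $z\in F_t$ let $\tau_t(z)$ be the outcome of the first of these rounds with proxy $z$. With $\hat g_t$ as in Algorithm~\ref{alg:env}, set
\[
\tilde g_t(y|z)=\begin{cases}\hat g_t(y|z),&z\in F_t,\\ Q\big(\sigma(z)=y\mid\sigma=\tau_t\text{ on }F_t\big),&z\notin F_t.\end{cases}
\]

\noindent{\bf Late rounds:} Keep a list of triples $(x,z,y)$, initially empty. Suppose that it has $n$ triples with instance $x_t$, of which $\ell(z)$ have proxy $z$. Suppose also that, over all instances, it has $m(z)$ triples with proxy $z$, of which $c(z,y)$ have outcome $y$. With the convention $0/0=0$, predict
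\begin{equation}\label{eq:late}
\hat p_t(y)=\frac{V_y+\beta}{n+M\beta},\qquad V_y=\sum_z\ell(z)\frac{c(z,y)}{m(z)},\qquad\beta=\frac1{\ln T}.
\end{equation}
At the end of the $(D+j)$th occurrence of an instance, append the triple from its $j$th occurrence. That triple has been revealed by then.

\begin{theorem}\label{thm:sharp}
Let Assumption~\ref{asm} hold with $D'=0$ and $T\ge3$. If $T\le S(D+1)$, then $R^*=T\ln M$. If $T\ge S(D+1)$, then
\[
|R^*-\Psi|\le C\big(\ln(D+2)+\ln\ln T\big),
\]
where $C$ depends only on $N$ and $M$. The forecaster above attains this upper bound.
\end{theorem}

The proof is in Appendix~\ref{app:sharp}. Since $\Psi\ge SP\ln M+\frac12\ln T$, the error is $O(\ln\Psi)$. In particular $R^*/\Psi\to1$ as $T\to\infty$, uniformly over all $D$ with $S(D+1)\le T$.

To interpret \eqref{eq:psi}, suppose that each proxy $z$ almost always produces the outcome $\sigma(z)$. The early rounds then cost up to about $P\ln(1/Q(\sigma))$, and the late rounds up to about $\frac12\kappa(|\sigma|)\ln T$. Our choice of $Q$ makes the sum equal to $\Psi$ for every $\sigma$.

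\section{Examples \& Consequences}\label{sec:examples}

\subsection{Many Proxies, Two Outcomes}

A sharper analysis of the original factored forecaster cannot give Theorem~\ref{thm:rate}. Let $M=2$, $D=0$ and $K\le N$, and present each instance $T/N$ times, with $T/N$ an integer. Let every round produce the same proxy and the same outcome. The other $K-1$ proxies keep uniform outcome estimates. After $n$ occurrences of an instance, the factored forecaster therefore gives the wrong outcome probability at least $(K-1)/(2(n+K))$. Summing over rounds, its regret is at least
\[
\frac{N(K-1)}2\ln\Big(1+\frac T{NK}\Big).
\]
By \eqref{eq:new}, Algorithm~\ref{alg:env} has expected regret at most $2N\ln(1+T/N)$ in every environment with these parameters. For $T\ge NK^2$, the ratio of the two is at least $(K-1)/8$.

\subsection{Short and Long Delays}

Fix the alphabets, let $D'=0$, and put $\rho=\min\{N,K,M\}$. The maximum and the uniform average of $\kappa(|\sigma|)$ are
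\[
\kappa_{\max}=\rho(N+M-\rho)-N,\qquad \kappa_{\rm avg}=\kappa\big(M-M(1-1/M)^S\big).
\]
We have $0\le\Psi-\frac12\kappa_{\max}\ln T\le SP\ln M$. Jensen's inequality and Hoeffding's lemma also give $\Psi=SP\ln M+\frac12\kappa_{\rm avg}\ln T+O(\ln^2T/P)$. As $T\to\infty$, Theorem~\ref{thm:sharp} thus yields
\[
R^*=\begin{cases}
(\frac12\kappa_{\max}+o(1))\ln T,& D=o(\ln T),\\[2pt]
SD\ln M+(\frac12\kappa_{\rm avg}+o(1))\ln T,& D/\ln T\to\infty\text{ and }D=T^{o(1)}.
\end{cases}
\]
The two coefficients differ exactly when $2\le K<N$. For example, if $K=M=2<N$, then
\[
\Psi=P\ln2+\ln T+P\ln\big(1+T^{(N-2)/(2P)}\big),
\]
and the coefficient of $\ln T$ moves from $N/2$ to $(N+2)/4$ as $D$ passes the scale $\ln T$.

\subsection{Ignored or Unreliable Proxies}

Under Assumption~\ref{asm}, a forecaster that ignores the proxies is also a forecaster for the game with $D'=D$. The second embedding in Appendix~\ref{app:rate} and Theorem~\ref{thm:direct} force regret at least $\min\{T,N(D+1)\}\ln L$ on it. The delay term of Algorithm~\ref{alg:env} is at most $KD\ln M$ when $D'=0$. This proves the benefit of proxies within the stochastic model itself.

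Now consider the larger model in which the pairs $(z_t,y_t)$ are independent across rounds but have an arbitrary joint law determined by $x_t$. For each residue class of rounds modulo $D+1$, run a Bayes mixture of Algorithm~\ref{alg:env} and the direct forecaster, with equal prior weights. Both component forecasters use all available data. Within a class, each outcome arrives before the next round. Hence the total loss exceeds that of either component by at most $\min\{T,D+1\}\ln2$.

By Theorem~\ref{thm:direct} with one instance, this overhead is at most the minimax regret of either model. The mixture therefore has regret at most $35R^*$ under Assumption~\ref{asm}. In the larger model, the direct forecaster still guarantees $\Lambda(N,M,D)$, and a constant proxy gives the lower bound $\Lambda(N,M,D)/17$. So the same mixture is within a factor of $18$ of minimax there.

\section{Related Work}

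The model, the pooled estimator $\hat g_t$, and the regret decomposition that we use in early rounds are due to \citet{Mann2019}. Following \citet{Joulani2016}, they control the delay by an argument valid for arbitrary outcome sequences. The extra factor $M\ln T$ in their delay term comes from that argument. The term $NK\ln T$ comes from their algorithm, as Section~\ref{sec:examples} shows.

Splitting rounds into $D+1$ classes is due to \citet{Weinberger2002}. The additive cost of delay under stochastic feedback, and the queueing device in our late rounds, go back to \citet{Joulani2013}. Recent work on delayed learning with curved losses \citep{Qiu2025,Ryabchenko2026} treats adversarial losses without proxies.

Later work on intermediate observations has mainly concerned bandits \citep{Vernade2020,Esposito2023,Baghi2026}. \citet{Esposito2023} also substitute estimates for missing outcomes, and \citet{Baghi2026} obtains bounds that reflect the overlap between the state distributions of different actions. These are square-root regret bounds for choosing actions, and they do not imply log-loss bounds.

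For one instance and no delay or proxy, the problem is universal coding. The rate $\frac{M-1}2\ln T$ is classical \citep{KT1981,Xie1997}, as is proving lower bounds from the existence of a good estimator \citep{Rissanen1984}. Large alphabets are treated by \citet{Orlitsky2004}; Lemma~\ref{lem:prior} is a version of such results with an explicit constant. Our envelope is inspired by sequential normalized maximum likelihood \citep{Roos2008} and by the exchangeability analysis of \citet{Mourtada2022}. The quantity $\sum_y\max_zg(y|z)$ is the sum of \citet{Shtarkov1987} for the family $\{g_z\}$. \citet{Karlsson2022} use Rao--Blackwellization to show that intermediate variables reduce risk in linear Gaussian models, and we use a discrete form of that observation.

\section{Discussion}

Theorem~\ref{thm:rate} gives the order of the minimax regret for every choice of parameters, and Theorem~\ref{thm:sharp} gives its leading term for fixed alphabets. The error in Theorem~\ref{thm:sharp} is not uniform in $N$ and $M$. When $D$ is a power of $T$, that error also hides the second-order term, which has order $\ln T$. Both upper bounds use the obliviousness in Assumption~\ref{asm}. It would be useful to extend them to instances chosen in response to past predictions, as happens when forecasts determine what is recommended.

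\appendix

\section{Analysis of the Direct Forecaster}\label{app:direct}

The \emph{direct game} $(a,b,d)$ has $T$ rounds, $a$ instances, $b$ outcomes, delay $d$ and no proxies. The instance sequence is fixed in advance. Outcomes are independent, with an unknown law determined by the instance. We begin with two facts used in the upper bounds.

\begin{lemma}\label{lem:laplace}
If $B\sim\mathrm{Bin}(m,q)$ with $q>0$, then $\E\ln\frac{q(m+b)}{B+1}\le r_b(m)$. Consequently, the Laplace estimator $\hat\theta$ from $m$ independent samples of a distribution $\theta$ on $b$ symbols satisfies $\E\,\KL(\theta\|\hat\theta)\le r_b(m)$.
\end{lemma}
\begin{proof}
Use Jensen's inequality and the standard identity $\E\frac1{B+1}=\frac{1-(1-q)^{m+1}}{(m+1)q}$.
\end{proof}

\begin{lemma}\label{lem:count}
Let $u_1,\dots,u_T$ lie in a set of size $a$, and let $j_t=|\{s<t-d:u_s=u_t\}|$. Then $\sum_tr_b(j_t)\le\Lambda(a,b,d)$.
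\end{lemma}
\begin{proof}
At the $i$th occurrence of a symbol, $j_t\ge\max\{0,i-1-d\}$. The function $r_b$ is nonincreasing, with $r_b(0)=\ln b$. So a symbol occurring $n$ times contributes at most $\min\{n,d\}\ln b+\Phi_b(n)$. Sum over the symbols and use concavity.
\end{proof}

For lower bounds we draw the environment from a prior. If $\hat p_t$ is measurable with respect to a $\sigma$-field $\F$, then
\begin{equation}\label{eq:bayes}
\E\,\KL(p_{x_t}\|\hat p_t)\ge\E\,\KL\big(p_{x_t}\,\|\,\E[p_{x_t}|\F]\big),
\end{equation}
because the difference is $\E\,\KL(\E[p_{x_t}|\F]\|\hat p_t)$. We always include the forecaster's internal randomness in $\F$; it does not affect posteriors. If $\xi_1,\xi_2,\dots$ are i.i.d.\ from a random distribution $\theta$, the chain rule for mutual information gives
\begin{equation}\label{eq:chain}
\sum_{j=0}^{n-1}\E\,\KL\big(\theta\,\|\,\E[\theta|\xi_{1:j}]\big)=I(\theta;\xi_{1:n}).
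\end{equation}

\begin{lemma}\label{lem:prior}
For all integers $b\ge2$ and $n\ge1$, there is a prior on distributions $\theta$ over $b$ symbols such that $I(\theta;\xi_{1:n})\ge\Phi_b(n)/16$.
\end{lemma}
\begin{proof}
Let $U=\sum_{j=0}^{n-1}(b-1)/(b+j)$. Under the uniform prior, the posterior after $j$ samples is Dirichlet, with parameters $\alpha_y\ge1$ summing to $A=b+j$. The digamma function satisfies $\ln(\alpha+\frac12)\le\psi(\alpha+1)\le\ln\alpha+\frac1{2\alpha}$, and $\alpha\ln(1+\frac1{2\alpha})$ is increasing. Hence the posterior expectation of the $j$th divergence in \eqref{eq:chain} is
\[
\sum_y\frac{\alpha_y}A\big(\psi(\alpha_y+1)-\ln\alpha_y\big)-\big(\psi(A+1)-\ln A\big)
\ge\frac{b\ln\frac32-\frac12}{A}\ge0.3\,\frac{b-1}{b+j}.
\]
This prior gives information at least $0.3U$.

If $n<b$, a second prior takes $\theta$ uniform on a uniformly random set of $n$ symbols. After $i$ distinct symbols have appeared, each seen symbol has predictive probability $1/n$. Each unseen symbol has predictive probability $\frac{n-i}{n(b-i)}\le\frac1b$. Thus a repeated symbol contributes zero to the log-likelihood ratio, and a new one contributes at least $\ln(b/n)$. The expected number of distinct symbols is at least $(1-1/e)n$, so the information is at least $(1-1/e)n\ln(b/n)$.

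For $n\le b$, Jensen's inequality gives $U\ge n(b-1)/(b+\frac{n-1}2)\ge0.4n$. Therefore
\[
\Phi_b(n)\le n\ln(2eb/n)\le4.25\,U+n\ln(b/n).
\]
For $j\ge b$ we have $r_b(j)\le2(b-1)/(b+j)$. Together with the case $n=b$, this gives $\Phi_b(n)\le4.25\,U$ for all $n\ge b$. Since $4.25/0.3+1/(1-1/e)<16$, the better of the two priors suffices.
\end{proof}

\begin{theorem}\label{thm:direct}
In the direct game $(a,b,d)$, the direct forecaster has expected regret at most $\Lambda(a,b,d)$. The minimax regret is at least $\min\{T,a(d+1)\}\ln b$, and also at least $\Lambda(a,b,d)/17$.
\end{theorem}
\begin{proof}
The case $b=1$ is trivial. The upper bound follows from Lemmas~\ref{lem:laplace} and~\ref{lem:count}.

Give each instance a constant outcome, chosen independently and uniformly, and present the instances in consecutive blocks of $d+1$ rounds. No outcome of a block arrives before the last prediction in that block. By \eqref{eq:bayes}, each of the first $\min\{T,a(d+1)\}$ rounds costs at least $\ln b$.

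Alternatively, present each instance $\lfloor T/a\rfloor$ or $\lceil T/a\rceil$ times, and draw the outcome laws independently from the priors of Lemma~\ref{lem:prior}. Apply \eqref{eq:bayes} with all past outcomes in $\F$, and then \eqref{eq:chain}. Since $\Phi_b$ is linear between integers, the regret is at least $a\Phi_b(T/a)/16$. The two lower bounds together give the factor $17$.
\end{proof}

\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

The main step is a bound for one round. The proxies averaged by Algorithm~\ref{alg:env} also help determine $\hat g_t$. We handle this dependence by exchanging a past proxy with the current one.

\begin{lemma}\label{lem:onestep}
Under Assumption~\ref{asm}, Algorithm~\ref{alg:env} satisfies
\[
\E\,\KL(p_{x_t}\|\hat p_t)\le r_L(|I_t|)+\E\,r_M(m_t(z_t)).
\]
\end{lemma}
\begin{proof}
Let $n=|I_t|$, $J=I_t\cup\{t\}$ and $p=p_{x_t}$. Define
\[
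G(y)=\sum_{s\in J}g(y|z_s),\qquad\hat G(y)=\sum_{s\in J}\hat g_t(y|z_s).
\]
Almost surely $G(y_t)>0$ and $p(y_t)>0$. Below, fractions with numerator zero and logarithms with weight zero are read as zero.

We have $\sum_y\max_z\hat g_t(y|z)\le\min\{K,M\}=L$, and the envelope dominates $\hat g_t(\cdot|z_t)$. So $\hat p_t(y)\ge\hat G(y)/(n+L)$, which gives
\begin{equation}\label{eq:three}
\ln\frac{p(y_t)}{\hat p_t(y_t)}\le r_L(n)+\ln\frac{(n+1)p(y_t)}{G(y_t)}+\ln\frac{G(y_t)}{\hat G(y_t)}.
\end{equation}
The proxies indexed by $J$ are i.i.d. By symmetry,
\[
\E\frac{(n+1)p(y_t)}{G(y_t)}=\sum_yp(y)\,(n+1)\,\E\frac{g(y|z_t)}{G(y)}=\sum_yp(y)\Pr[G(y)>0]\le1.
\]
By Jensen's inequality, the middle term on the right of \eqref{eq:three} has nonpositive expectation.

For the last term, the log-sum inequality gives
\[
\ln\frac{G(y_t)}{\hat G(y_t)}\le\sum_{s\in J}\frac{g(y_t|z_s)}{G(y_t)}\ln\frac{g(y_t|z_s)}{\hat g_t(y_t|z_s)}.
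\]
Given all proxies and $y_t$, the weights are fixed and $c_t(z,y_t)\sim\mathrm{Bin}(m_t(z),g(y_t|z))$. Apply Lemma~\ref{lem:laplace} and then average over $y_t$:
\[
\E\ln\frac{G(y_t)}{\hat G(y_t)}\le\sum_{s\in J}\E\big[w_s\,r_M(m_t(z_s))\big],\qquad w_s=\sum_y\frac{g(y|z_t)g(y|z_s)}{G(y)}.
\]
Note that $\sum_{s\in J}w_s=1$.

Fix $s\in I_t$ and exchange $z_s$ with $z_t$. This preserves both $w_s$ and the law of the proxy sequence. It turns $m_t(z_s)$ into
\[
|\{i<t-D:i\ne s,\ z_i=z_t\}|+\I\{s<t-D\},
\]
which is at least $m_t(z_t)$. Since $r_M$ is nonincreasing, $\E[w_sr_M(m_t(z_s))]\le\E[w_sr_M(m_t(z_t))]$. For $s=t$ this is an equality. Summing over $s\in J$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Sum Lemma~\ref{lem:onestep} over $t$. Apply Lemma~\ref{lem:count} to the instances with delay $D'$, and to each realized proxy sequence with delay $D$. This proves the first claim.

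Observe that $\Gamma=\Lambda(S,M,D)+\Lambda(N,L,D')$. So $R^*\le\Gamma$ follows from the first claim if $K\le N$, and from Theorem~\ref{thm:direct} otherwise.

For the lower bound we embed two direct games. First, use $S$ instances, each of which deterministically produces its own proxy. The proxies carry no information, and choosing $g$ freely gives the direct game $(S,M,D)$. Second, use $L$ proxies, each of which deterministically produces its own outcome. Choosing $h$ freely on these proxies gives the direct game $(N,L,D')$; predicted mass on unused outcomes can only increase the loss. By Theorem~\ref{thm:direct}, each of the two summands of $\Gamma$ is at most $17R^*$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

Let $\eta=\ln(D+2)+\ln\ln T$. Constants hidden by $O(\cdot)$ depend only on $N$ and $M$; recall that $S\le N$.

\subsection{Upper Bound}

As in Section~\ref{sec:sharp}, take $\Z=[S]$. Define
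\[
\bar g(y)=\max_zg(y|z),\qquad W=\sum_y\bar g(y)\in[1,M].
\]
We bound the early and late rounds in terms of $W$, which cancels in their sum.

\begin{lemma}\label{lem:early}
The expected regret of the early rounds is at most $\Psi-\frac12\kappa(W)\ln T+O(\ln(D+2))$.
\end{lemma}
\begin{proof}
We use the decomposition of \citet{Mann2019}. By data processing and the chain rule, and because $z_t$ is independent of the past,
\[
\E\,\KL(p_{x_t}\|\hat p_t)\le\E\,\KL\big(h_{x_t}\|\hat h_t(\cdot|x_t)\big)+\E\,\KL\big(g_{z_t}\|\tilde g_t(\cdot|z_t)\big).
\]
By Lemma~\ref{lem:laplace}, the first terms sum to at most $N\Phi_S(D)=O(\ln(D+2))$. To bound the second terms, condition on all proxies.

Call an early round $t$ a \emph{repeat} if $z_t\in F_t$. Map each repeat to the preceding early round with the same proxy and the same residue modulo $P$. This map is injective and moves each round back by at least $P$. Hence $m_t(z)\ge j$ at the $j$th repeat with proxy $z$, counted over all residue classes. There are at most $ND$ early rounds. By Lemma~\ref{lem:laplace}, the repeats contribute at most $S\Phi_M(ND)=O(\ln(D+2))$.

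Let $\Pi$ be the law of a random map $\sigma$ with independent coordinates $\sigma(z)\sim g_z$. In one residue class, the remaining early rounds have distinct proxies. Their outcomes are therefore distributed as the corresponding coordinates under $\Pi$, and they are predicted by successive conditionals of $Q$. By the chain rule, their contribution is the divergence between the corresponding marginals of $\Pi$ and $Q$. This is at most
\[
\KL(\Pi\|Q)\le\E_\Pi[-\ln Q(\sigma)]=\frac1P\Big(\Psi-\tfrac12\kappa(\E_\Pi|\sigma|)\ln T\Big).
\]
Finally, $\E_\Pi|\sigma|=\sum_y\Pi(y\in\sigma([S]))\ge\sum_y\bar g(y)=W$, and $\kappa$ is nondecreasing. Sum over the $P$ classes.
\end{proof}

\begin{lemma}\label{lem:late}
The expected regret of the late rounds is at most $\frac12\kappa(W)\ln T+O(1+\ln\ln T)$.
\end{lemma}
\begin{proof}
After each late round, the list receives a previously unused triple with that round's instance. The round supplying it is determined by the instance sequence. So the list has the same law as the history of an undelayed game played on the late instances. By the last expression in \eqref{eq:regret}, it suffices to analyze \eqref{eq:late} in such a game, which has at most $T$ rounds.

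Rounds with $n=0$ cost at most $N\ln M$ in total. Fix a round $t$ with $n=n_t\ge1$ and instance $x$. Then
\begin{equation}\label{eq:split}
\KL(p_x\|\hat p_t)=\ln\Big(1+\frac{M\beta}n\Big)+\sum_{y:\,p_x(y)>0}p_x(y)\ln\frac{np_x(y)}{V_y+\beta}.
\end{equation}
We have $\sum_t1/n_t\le N(1+\ln T)$, so the first terms sum to $O(1)$.

Fix $y$ in the sum, and abbreviate $p=p_x(y)$, $V=V_y$ and $\lambda=np$. If $\lambda<1$, the summand is at most $p\ln(1/\beta)$. There are fewer than $1/p$ such values of $n$, so they cost at most $\ln(1/\beta)$ for each pair $(x,y)$. From now on assume $\lambda\ge1$.

\emph{Reduction to a variance.} Let $B\sim\mathrm{Bin}(n,p)$ count the past rounds with instance $x$ and outcome $y$. Given the past proxies and the table $c$, the outcomes of rounds sharing a proxy are exchangeable. Thus $V$ is the conditional expectation of $B$. For $u=1-V/\lambda$, this gives $\E u=0$ and
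\[
\E u^4\le\frac{\E(B-\lambda)^4}{\lambda^4}\le\frac{3\lambda^2+\lambda}{\lambda^4}\le\frac4{\lambda^2}.
\]
In particular, $\E|u|^3\le3\lambda^{-3/2}$ and $\Pr[u>\frac12]\le64\lambda^{-2}$. We also have
\[
\ln\frac\lambda{V+\beta}\le u+\frac{u^2}2+|u|^3+\I\{u>\tfrac12\}\ln\frac\lambda\beta.
\]
For $u\le\frac12$ this follows from $-\ln(1-u)\le u+u^2/2+|u|^3$, and for $u>\frac12$ from $V\ge0$. Therefore
\begin{equation}\label{eq:taylor}
p\,\E\ln\frac\lambda{V+\beta}\le\frac{\Var V}{2n^2p}+O\big(p\lambda^{-3/2}(1+\ln(1/\beta))\big).
\end{equation}
Since $\sum_{n\ge1/p}p(np)^{-3/2}\le3$, the remainders sum to $O(1+\ln\ln T)$.

\emph{The variance.} Conditioning on the proxies gives
\begin{equation}\label{eq:var}
\Var V=n\Big(\sum_zh(z|x)g(y|z)^2-p^2\Big)+\sum_zg(y|z)\big(1-g(y|z)\big)\,\E\frac{\ell(z)^2}{m(z)}.
\end{equation}
Let $\mu_t(z)=\E m(z)=\sum_{s<t}h(z|x_s)$. Put $\pi_t(z)=nh(z|x)/\mu_t(z)$ if $\mu_t(z)\ge1$, and $\pi_t(z)=0$ otherwise. Then $\pi_t(z)\in[0,1]$. We claim that
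\begin{equation}\label{eq:ratio}
\E\frac{\ell(z)^2}{m(z)}\le1+n\,h(z|x)\,\pi_t(z).
\end{equation}
Drop the arguments. If $\mu<1$, then $\E[\ell^2/m]\le\E\ell\le\mu<1$. Otherwise write $\ell^2=\ell+\ell(\ell-1)$ and use $\ell/m\le1$. The second part vanishes for $n=1$. For $n\ge2$,
\[
\E\frac{\ell(\ell-1)}m=n(n-1)h^2\,\E\frac1{m'+2},
\]
where $m'$ is the count $m$ with two rounds of instance $x$ left out. If $A$ is a sum of independent Bernoulli variables and $\E A=\nu>0$, then
\[
\E\frac1{A+1}=\int_0^1\E[s^A]\,ds\le\int_0^1e^{-\nu(1-s)}ds\le\frac1\nu.
\]
Take $A=m'+1$. Its mean is $\mu-2h+1\ge\mu-h\ge\mu(1-1/n)$, because $nh\le\mu$. So $\E[\ell(\ell-1)/m]\le n^2h^2/\mu$, which proves \eqref{eq:ratio}.

Substituting \eqref{eq:ratio} into \eqref{eq:var} yields
\[
\frac{\Var V}{2n^2p}\le\frac1{2n}\bigg[\sum_z\frac{h(z|x)g(y|z)}p\Big(g(y|z)+\pi_t(z)\big(1-g(y|z)\big)\Big)-p\bigg]+\frac{Sp}{2\lambda^2}.
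\]
The last term is absorbed by the remainder in \eqref{eq:taylor}. The weights $h(z|x)g(y|z)/p$ sum to one, and $q\mapsto q+\pi_t(z)(1-q)$ is nondecreasing. So the bracket is at most
\[
\bar g(y)-p_x(y)+\big(1-\bar g(y)\big)\sum_z\pi_t(z).
\]
This is nonnegative for every $y$, so we may sum it over all of $\Y$. The main terms of round $t$ thus total at most
\begin{equation}\label{eq:main}
\frac{W-1}{2n_t}+\frac{M-W}2\sum_{z:\,\mu_t(z)\ge1}\frac{h(z|x_t)}{\mu_t(z)}.
\end{equation}

\emph{Summation.} Fix $z$. Since $\mu_{t+1}-\mu_t=h(z|x_t)\le1$, whenever $\mu_t\ge1$ we have
\[
\frac{h(z|x_t)}{\mu_t}\le\ln\frac{\mu_{t+1}}{\mu_t}+\frac1{\mu_t}-\frac1{\mu_{t+1}}.
\]
These terms sum to at most $1+\ln T$. Hence \eqref{eq:main} sums to at most
\[
\tfrac12\big(N(W-1)+S(M-W)\big)(1+\ln T)=\tfrac12\kappa(W)\ln T+O(1).\qedhere
\]
\end{proof}

\subsection{Lower Bound}

We need a standard information estimate. We also need the fact that a nearly deterministic $g$ nearly preserves divergences. Write $\delta_y$ for the point mass at $y$, and $ag=\sum_za(z)g_z$ for a vector $a$.

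\begin{lemma}\label{lem:info}
Let $\theta=(1-\gamma)\theta_0+\gamma v$, where $\theta_0$ is a fixed distribution on $b\le M$ symbols, $v$ is uniform on the simplex, and $0<\gamma\le1$. For $n\ge0$ i.i.d.\ samples from $\theta$,
\[
\frac{b-1}2\ln\big(\gamma^2(n+1)\big)-O(1)\le I(\theta;\xi_{1:n})\le\Phi_b(n).
\]
\end{lemma}
\begin{proof}
The count vector is sufficient and takes $e^{\Phi_b(n)}$ values, which gives the upper bound. The first $b-1$ coordinates of $\theta$ have differential entropy $(b-1)\ln\gamma-\ln((b-1)!)$. Each coordinate can be estimated with mean squared error at most $1/(n+1)$, by its empirical frequency or, if $n=0$, by zero. Gaussians maximize entropy for a given second moment, so the differential entropy given the samples is at most $\frac{b-1}2\ln\frac{2\pi e}{n+1}$. Subtracting gives the lower bound.
\end{proof}

\begin{lemma}\label{lem:preserve}
Let $\sigma$ be injective on a set $B$ of $k$ proxies. For $z\in B$, let $g_z=(1-\epsilon)\delta_{\sigma(z)}+\epsilon v_z$, where $0<\epsilon<1$ and each $v_z$ is a strictly positive distribution. Let $\mathcal A$ be the set of distributions on $B$ whose coordinates are all at least $1/(2k)$. Then, for all $a',a''\in\mathcal A$,
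\[
\KL(a'g\|a''g)\ge(1-6k\epsilon)\,\KL(a'\|a'').
\]
\end{lemma}
\begin{proof}
Let $f=a'-a''$ and $a\in\mathcal A$. For $z\in B$, injectivity gives $(ag)(\sigma(z))\le a(z)+\epsilon$ and $|(fg)(\sigma(z))-f(z)|\le\epsilon\|f\|_1$. Therefore
\begin{align*}
\sum_y\frac{(fg)(y)^2}{(ag)(y)}
&\ge\sum_{z\in B}\frac{f(z)^2-2\epsilon|f(z)|\,\|f\|_1}{a(z)+\epsilon}\\
&\ge(1-2k\epsilon)\sum_z\frac{f(z)^2}{a(z)}-4k\epsilon\|f\|_1^2
\ge(1-6k\epsilon)\sum_z\frac{f(z)^2}{a(z)},
\end{align*}
where the last step is Cauchy--Schwarz. Taylor's formula gives
\[
\KL(a'\|a'')=\int_0^1(1-s)\sum_z\frac{f(z)^2}{a''(z)+sf(z)}\,ds,
\]
and likewise for $\KL(a'g\|a''g)$. Apply the inequality above with $a=a''+sf\in\mathcal A$ and integrate.
\end{proof}

\begin{lemma}\label{lem:lower}
If $T\ge SP$, then $R^*\ge\Psi-O(\eta)$.
\end{lemma}
\begin{proof}
Label the instances $1,\dots,N$, and use only $S$ proxy symbols, labeled $1,\dots,S$. Set
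\[
\epsilon=\frac1{6MP\ln T},\qquad n=\Big\lfloor\frac{T-SP}N\Big\rfloor.
\]
Then $\ln(1/\epsilon)=O(\eta)$. Also $n+1\le T\le2NP(n+1)$, so $\ln(n+1)=\ln T-O(\eta)$.

Draw $\sigma\sim Q$ and, independently, i.i.d.\ uniform points $v_1,\dots,v_S$ of the simplex over $\Y$. For $i\le S$, put
\[
h_i=\delta_i,\qquad g_i=(1-\epsilon)\delta_{\sigma(i)}+\epsilon v_i.
\]
Let $k=|\sigma|$, and let $B$ contain the smallest preimage of each value of $\sigma$. For $x>S$, draw $h_x$ uniformly from the set $\mathcal A$ of Lemma~\ref{lem:preserve}, independently of everything else given $\sigma$.

The instance sequence is deterministic and consists of three phases, with $SP+Nn\le T$ rounds in all. Any remaining rounds contribute nonnegative regret. We bound each phase using \eqref{eq:bayes}, and write $H$ for Shannon entropy.

\emph{Phase 1: present each of $1,\dots,S$ for $P$ consecutive rounds.} In block $i$, no outcome of that block is available for prediction. Let $\F$ be generated by $(\sigma(j),v_j)_{j<i}$ and the data of earlier blocks. Then $\E[g_i|\F]$ is a mixture that puts weight $1-\epsilon$ on the conditional law of $\sigma(i)$ given $\sigma(1),\dots,\sigma(i-1)$. Also $H(g_i)\le\epsilon\ln(eM/\epsilon)$. By concavity of entropy, each round of the block costs at least
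\[
\E H(\E[g_i|\F])-\E H(g_i)\ge(1-\epsilon)H\big(\sigma(i)\mid\sigma(1),\dots,\sigma(i-1)\big)-\epsilon\ln(eM/\epsilon).
\]
Since $P\epsilon\le1$, this phase costs at least $PH(Q)-O(\eta)$.

\emph{Phase 2: present each of $1,\dots,S$ another $n$ times.} Let $\F$ contain $\sigma$ and all past data, without delay. Given $\sigma$, the $g_i$ are independent. Let $\xi_1,\xi_2,\dots$ be the outcomes of instance $i$. By \eqref{eq:chain} and Lemma~\ref{lem:info}, this instance costs at least
\[
I(g_i;\xi_{1:P+n}\mid\sigma)-I(g_i;\xi_{1:P}\mid\sigma)\ge\frac{M-1}2\ln\big(\epsilon^2(n+1)\big)-\Phi_M(P)-O(1).
\]
This phase therefore costs at least $\frac12S(M-1)\ln T-O(\eta)$.

\emph{Phase 3: present each $x>S$ for $n$ rounds.} Let $\F$ contain $\sigma$, $g$ and all past data. The posterior mean $\bar h=\E[h_x|\F]$ lies in the convex set $\mathcal A$. It depends only on $\sigma$ and the past proxies of $x$, since outcomes say nothing further about $h_x$. Moreover $\E[p_x|\F]=\bar hg$.

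Condition on $\sigma$. By Lemma~\ref{lem:preserve} and \eqref{eq:chain}, instance $x$ costs at least $1-6k\epsilon$ times the mutual information between $h_x$ and its $n$ proxies. Lemma~\ref{lem:info} applies to $h_x$ with $b=k$, $\gamma=\frac12$ and uniform $\theta_0$. Since $6k\epsilon\le1/\ln T<1$, the cost is at least $\frac{k-1}2\ln T-O(\eta)$. Averaging over $\sigma$, this phase costs at least $\frac12(N-S)(\E_Q|\sigma|-1)\ln T-O(\eta)$.

Now $\kappa(k)=S(M-1)+(N-S)(k-1)$. The three phases together cost at least
\[
PH(Q)+\tfrac12\E_Q[\kappa(|\sigma|)]\ln T-O(\eta)=\Psi-O(\eta),
\]
where the equality follows from the definition of $Q$. Some fixed environment is at least as costly as this average.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Uniform predictions give $R^*\le T\ln M$. If $T\le SP$, the first embedding in Appendix~\ref{app:rate} and Theorem~\ref{thm:direct} give the reverse inequality. If $T\ge SP$, adding Lemmas~\ref{lem:early} and~\ref{lem:late} gives $R^*\le\Psi+O(\eta)$, and Lemma~\ref{lem:lower} gives the matching lower bound.
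\end{proof}

\end{document}
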